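# Performative Scenario Optimization: Convergence Without Contraction and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A performative solution of a chance-constrained program is a decision that is optimal under the distribution it induces. Zhu and Han proved that a scenario iteration converges almost surely to such a solution if the best response is a contraction and scenario solutions approach it. We show that the second hypothesis forces the chance constraint to be inactive, and we give a scheme that needs neither. Under Kakutani-type conditions, with no bound on the strength of the feedback, its deployed decisions approach a connected set of performative solutions almost surely. They converge to a single solution whenever there are countably many. For a contraction of modulus $K$ in dimension $d\ge2$, with convex feasible sets satisfying an error bound, we prove that $\Theta\big(d/((1-K)\delta)^4\big)$ scenarios are necessary and sufficient for accuracy $\delta$.

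## I. Introduction

A safety requirement is often imposed on a population that reacts to the decision. A stronger guardrail, for example, changes the attacks it must block. The natural target is then a decision that is feasible and optimal for the very distribution it provokes. The designer must find it by deploying decisions and observing the resulting scenarios.

Zhu and Han [1] formulated this problem for chance constraints. Their main result, Theorem 4, gives almost sure convergence of repeated scenario optimization, without a rate. It assumes that the best response is a contraction and that the scenario solution converges to the best response (their Assumption 7). Weak feedback is also assumed in the basic convergence theory of performative prediction [2] and in its extensions to decision-dependent constraints [3], [4] and confidence sets [5]. Mahrous and Di Pietro [6] quantify how feedback amplifies statistical error in conformal prediction. For expected losses under strong feedback, finding a stable point is PPAD-hard [7], and Farina and Perdomo [8] obtain stable mixtures of decisions instead.

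This paper keeps the solution concept of [1] and changes the algorithm, which Proposition 1 shows to be unavoidable. There are three contributions.

- **Convergence without contraction (Theorem 1).** We prove almost sure convergence of the deployed decisions without contraction, Lipschitz continuity, strong convexity or Assumption 7. The scheme uses no regularity constants.
- **An explicit rate (Theorem 2).** Under an error bound and a one-sided weakening of contraction, $O\big(d/((1-K)\delta)^4\big)$ scenarios give accuracy $\delta$.
- **A matching lower bound (Theorem 3).** No adaptive method does better, even under Assumptions 1–6 of [1]. In particular, the best-response accuracy $O(\sqrt{d/N})$ asserted in [1] is not uniformly attainable by any estimator.

Several tools are borrowed. Theorem 1 adapts the refining homotopy of Eaves [9] and rests on Browder's theorem [10]. Sample sizes that grow along a homotopy appear in [11] for stochastic equations. Our first subroutine combines sample approximation [12], support constraints [13] and repeated validation [14]. The second uses localized Gibbs estimation [15] with a volume argument for convex functions, as in [16]. Theorem 2 uses randomized multilevel estimation [17], which has been applied to stochastic approximation and fixed-point iterations in [18], [19]. Throughout, we count scenarios and make no claim about arithmetic cost.

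## II. Preliminaries and Problem Statement

### A. Decision-Dependent Chance Constraints

The decision set $X\subset\mathbb R^d$, objective $f$, constraint function $g$, threshold $\gamma$ and tolerance $\varepsilon\in(0,1)$ are known. Deploying $x$ gives independent scenarios from an unknown law $\mathbb P_x$. Write
$$V_x(y)=\mathbb P_x\big(g(y,\xi)>\gamma\big),\qquad \mathcal X(x)=\{y\in X:V_x(y)\le\varepsilon\}.$$

**Assumption 1 (Regularity).** The set $X$ is compact and convex, with diameter $D>0$. The function $f$ is continuous, $g$ is measurable and continuous in $y$, and $x\mapsto\mathbb P_x$ is a probability kernel. Each $\mathcal X(x)$ is nonempty.

Passing to the affine hull, we take $X$ to have nonempty interior. Let $\Pi$ be the Euclidean projection onto $X$. By Fatou's lemma $V_x$ is lower semicontinuous, so $\mathcal X(x)$ is compact.

### B. Best Responses and Performative Solutions

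**Definition 1 (Performative solution).** Let
$$\psi(x)=\min_{\mathcal X(x)}f,\qquad \Phi(x)=\arg\min_{\mathcal X(x)}f.$$
The set of performative solutions is $S=\{x:x\in\Phi(x)\}$. When $\Phi(x)$ is a single point, we call it $\phi(x)$.

**Assumption 2 (Kakutani-type conditions).**

- (B1) The map $(x,y)\mapsto V_x(y)$ is lower semicontinuous.
- (B2) The correspondence $\Phi$ has a closed graph and convex values.
- (B3) Either $\mathbb P_x(g(y,\xi)=\gamma)=0$ for all $x,y$, or $f$ is strictly convex and every $g(\cdot,\xi)$ is convex.

The hypotheses of [1, Theorem 4] imply Assumption 2, even with its Assumptions 7 and 8 deleted. There $V_x(y)$ is Lipschitz in $x$ uniformly in $y$, which gives (B1). The map $\phi$ is Lipschitz, which gives (B2) whatever the modulus. Finally, $f$ is strongly convex and $g$ is convex, which gives (B3).

A closed graph and compactness make $\psi$ continuous. Convex values cannot simply be dropped, since $S$ may then be empty. For example, take $X=[-1,1]$, $f(y)=y^2$, $\gamma=0$ and $\varepsilon=1/2$. Let $\xi=(z,U)$ with $z=x/4$ and $U$ uniform on $[-2,2]$, and let $g=1/4-(y-z)^2+U$. Then $\Phi(0)=\{\pm1/2\}$, and $\Phi(x)=\{x/4-\operatorname{sign}(x)/2\}$ for $x\neq0$. There is no fixed point.

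### C. Scenario Approach

The iteration of [1] is $x_{t+1}=\phi_{N_t}(x_t)$. Here $\phi_N(x)$ minimizes $f$ subject to $g(y,\xi^{(i)})\le\gamma$ for $N$ scenarios from $\mathbb P_x$. Assumption 7 of [1] implies that $\phi_N(x)\to\phi(x)$ in probability.

**Proposition 1 (Consistency forces an inactive constraint).** *If $\phi_N(x)\to\phi(x)$ in probability, then $V_x(\phi(x))=0$. If also $f$ is convex and $\mathbb P_x(g(\phi(x),\xi)=\gamma)=0$, then $\phi(x)$ minimizes $f$ over all of $X$.*

*Proof.* Build all the $\phi_N(x)$ from one sequence of scenarios, and take an almost surely convergent subsequence. Passing to the limit in $g(\phi_N(x),\xi^{(1)})\le\gamma$ gives $V_x(\phi(x))=0$. Under the extra hypotheses, $V_x$ is continuous at $\phi(x)$ by dominated convergence. Hence a neighborhood of $\phi(x)$ in $X$ is feasible, and $\phi(x)$ is a local, thus global, minimizer. ∎

Section V gives an instance on which that iteration tends to the wrong point. We therefore use a different subroutine.

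**Definition 2 (Validated response).** Fix $z\in X$ and $\Delta,\beta\in(0,1)$. In round $j=1,2,\dots$, draw from $\mathbb P_z$ two independent batches of size
$$M_j=\big\lceil \ln(2^{j+1}/\beta)/(2\Delta^2)\big\rceil.$$
Let $\hat V_j$ and $\hat V_j'$ be their empirical violation frequencies. If the compact set $\{y\in X:\hat V_j(y)\le\varepsilon+\Delta\}$ is nonempty, let $y_j$ be a measurably chosen minimizer of $f$ on it. Return $y_j$ if $\hat V_j'(y_j)\le\varepsilon+2\Delta$. In all other cases go to the next round.

**Lemma 1 (Accuracy of the validated response).** *Under Assumption 1 and (B3), the procedure stops almost surely. With probability at least $1-\beta$, its output $y$ satisfies*
$$f(y)\le\psi(z),\qquad V_z(y)\le\varepsilon+3\Delta. \tag{1}$$

*Proof.* Generate all rounds, regardless of stopping, and fix $y^\circ\in\Phi(z)$. By Hoeffding's inequality, each of the events
$$\hat V_j(y^\circ)>\varepsilon+\Delta,\qquad V_z(y_j)>\hat V_j'(y_j)+\Delta$$
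has probability at most $\beta2^{-j-1}$. If none of them occurs, any output satisfies (1).

Since $M_j$ grows linearly, Hoeffding's inequality and the Borel–Cantelli lemma show that, almost surely, $y_j$ exists for large $j$ and $\hat V'_j(y_j)-V_z(y_j)\to0$. Termination therefore follows from
$$\limsup_j V_z(y_j)\le\varepsilon+\Delta\quad\text{a.s.} \tag{2}$$

Suppose first that the threshold carries no mass, so that $V_z$ is continuous. For a closed ball $B$ with rational center and radius that meets $X$, let $E_B=\{\xi:\min_{B\cap X}g(\cdot,\xi)>\gamma\}$. Almost surely, the first-batch frequency of every $E_B$ tends to $\mathbb P_z(E_B)$. If a limit point $y$ of $(y_j)$ is interior to $B$, it follows that $\mathbb P_z(E_B)\le\varepsilon+\Delta$. Shrinking $B$ to $y$ and applying Fatou's lemma gives $V_z(y)\le\varepsilon+\Delta$. Continuity and compactness give (2).

Suppose next that $f$ is strictly convex and $g$ is convex. The convex set $\{y\in X:f(y)<f(y_j)\}$ misses the intersection of the first-batch constraints that $y_j$ satisfies. By Helly's theorem, $y_j$ is the unique minimizer of $f$ under some set $I$ of at most $d$ of these constraints. For each fixed $I$, that minimizer is independent of the remaining scenarios. A union bound over $I$ gives, for $\nu>0$ and $M_j>d$,
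$$\Pr\Big(V_z(y_j)>\tfrac{M_j}{M_j-d}(\varepsilon+\Delta)+\nu\Big)\le(M_j+1)^d e^{-2(M_j-d)\nu^2}.$$
This is summable in $j$, which proves (2). ∎

## III. Fixed-Point Schemes & Their Convergence

### A. Scenario Continuation Without Contraction

The first scheme interpolates validated responses on finer and finer grids and follows the fixed points of the interpolant. It samples only next to fixed points already found. This is what makes all deployed decisions converge, including the exploratory ones.

For $k\ge0$, a *$k$-cube* is a closed cube of the grid $2^{-k}\mathbb Z^d$ that meets $X$. Let $\mathcal G_k$ be the set of vertices of $k$-cubes. Fix $x_0\in X$, and give each $v\in\mathcal G_k$ a *label* $y_{k,v}\in X$. For $k=0$ the label is $x_0$. For $k\ge1$ it is the validated response with
$$z=\Pi(v),\qquad \Delta=2^{-k},\qquad \beta=2^{-k}/|\mathcal G_k|.$$
A label is computed when first needed and is then stored.

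Let $H_k:X\to X$ be the continuous map obtained by multilinear interpolation of the labels $y_{k,v}$ on each $k$-cube. Define
$$H(x,k+s)=(1-s)H_k(x)+sH_{k+1}(x),\qquad 0\le s\le1.$$

Each $k$-cube $Q$ defines a *cell* $(Q\cap X)\times[k,k+1]$, with *level* $k$ and *base* $Q\cap X$. On this cell, $H$ is a convex combination of at most $2^d+3^d$ labels, namely those of levels $k$ and $k+1$ at vertices in $Q$. These labels are sampled at decisions within $\sqrt d\,2^{-k}$ of every point of the base.

A cell is *live* if it contains a point $(x,s)$ with $H(x,s)=x$. To *examine* a cell is to obtain its labels and decide whether it is live. Two cells are *neighbors* if they intersect.

**Definition 3 (Scenario continuation).** Examine a cell containing $(x_0,0)$, which is necessarily live, and put it on a stack. Then repeat the following step. If the top cell has an unexamined neighbor, examine the first such neighbor in a fixed order and push it if it is live. Otherwise, pop the top cell.

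Let $z_n$ be the decision deployed when the $n$th scenario is drawn.

**Theorem 1 (Almost sure convergence without contraction).** *Under Assumptions 1 and 2, almost surely the sequence $(z_n)$ is infinite and there is a nonempty compact connected set $W\subseteq S$ with*
$$\operatorname{dist}(z_n,W)\to0.$$
*If $S$ is totally disconnected, in particular if it is countable, then $z_n$ converges almost surely to a performative solution.*

We use Browder's theorem [10] in the following form. If $X\subset\mathbb R^d$ is nonempty, compact and convex and $H:X\times[0,T]\to X$ is continuous, then $\{(x,s):H(x,s)=x\}$ has a connected subset meeting both $X\times\{0\}$ and $X\times\{T\}$.

*Proof.* Each label is computed at most once, so we may regard all labels as drawn independently in advance. Their failure probabilities are summable. By Lemma 1 and Borel–Cantelli, almost surely every label uses finitely many scenarios and all but finitely many satisfy (1). Fix such an outcome.

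*Step 1: the stack never empties.* Suppose it does. Choose an integer $T$ such that all examined cells lie in $X\times[0,T-1]$. Let $A$ be the union of the examined live cells, and let $B$ be the union of the unexamined live cells of level less than $T$. Both sets are closed. They are disjoint, because every neighbor of a popped cell has been examined.

Browder's connected set lies in $A\cup B$. It meets $A$, since $H(\cdot,0)\equiv x_0$, and it meets $B$ at height $T$. This is a contradiction.

Thus infinitely many cells are examined, and $(z_n)$ is infinite. Each level has finitely many cells, so the levels of the examined cells tend to infinity.

*Step 2: the limit points lie in a connected set.* The first cell $c_0$ is never popped. A cell that is never popped has finitely many neighbors, so one of the cells pushed directly onto it is never popped either. This gives an infinite chain $c_0,c_1,\dots$ of cells that stay on the stack.

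Let $W_j$ be the closure of the union of the bases of $c_j$ and of all cells examined after it. Each of these later cells is joined to $c_j$ by a chain of neighbors through the part of the stack above $c_j$. Bases are convex, and the bases of neighbors intersect. Hence the $W_j$ form a decreasing sequence of nonempty compact connected sets, and $W=\bigcap_jW_j$ is nonempty, compact and connected.

Since the levels tend to infinity, every limit point of $(z_n)$ lies in every $W_j$. Therefore $\operatorname{dist}(z_n,W)\to0$.

*Step 3: $W\subseteq S$.* Let $x\in W$. Every examined cell after the first is a neighbor of a live cell. So there are points $(x_i,s_i)$, in cells of levels $k_i\to\infty$, with $H(x_i,s_i)=x_i$ and $x_i\to x$.

Write $x_i$ as a convex combination of $2^d+3^d$ labels of its cell, allowing repetitions. Pass to a subsequence along which all weights and labels converge. The decisions at which these labels were sampled tend to $x$, and for large $i$ the labels satisfy (1) with $\Delta\le2^{-k_i}$.

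By (B1) and continuity of $\psi$, each limiting label $y$ has $V_x(y)\le\varepsilon$ and $f(y)\le\psi(x)$. Thus $y\in\Phi(x)$. Since $\Phi(x)$ is convex, $x\in\Phi(x)$.

Finally, if $S$ is totally disconnected, then $W$ is a single point. ∎

In particular, in the setting of [1, Theorem 4], the deployed decisions converge almost surely to the unique solution with no approximation hypothesis. The same holds for every continuous $\phi$ with a unique fixed point, even a repelling one.

### B. Multilevel Stochastic Iteration

Theorem 1 gives no rate. To obtain one, we need the violation probability to measure the distance to feasibility.

**Assumption 3 (Convexity and error bound).** The function $f$ is $\mu$-strongly convex and $G$-Lipschitz on $X$. Each $\mathcal X(x)$ is convex. There are constants $0<a\le b$ such that, for all $x,y\in X$,
$$a\operatorname{dist}(y,\mathcal X(x))\le(V_x(y)-\varepsilon)_+\le b\operatorname{dist}(y,\mathcal X(x)).$$

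This is not among the stated assumptions of [1], although the proof of its Proposition 3 uses a bound like the left one. The right inequality holds if $V_x$ is $b$-Lipschitz.

The left inequality holds with $a=(1-\varepsilon)\sigma/(2D)$ if $p=1-V_x$ is log-concave and some $\bar y$ has $V_x(\bar y)\le\varepsilon-\sigma$. To see this, put $q=1-\varepsilon$, take an infeasible $y$, and let $\lambda=\min\{1,2(q-p(y))/(q\sigma)\}$. If $\lambda<1$, then $p(y)>q/2$, so $\ln(q/p(y))\le\lambda\sigma$. Also $\ln(p(\bar y)/q)\ge\sigma$. In all cases, then, $(1-\lambda)y+\lambda\bar y$ is feasible and within $\lambda D$ of $y$.

**Assumption 4 (One-sided contraction).** There are $x^\star\in S$ and $K\in[0,1)$ such that
$$\langle\phi(x)-x^\star,x-x^\star\rangle\le K\|x-x^\star\|^2\quad\text{for all }x\in X.$$

Every $K$-contraction satisfies this, and so do maps with arbitrarily strong negative feedback. It implies $S=\{x^\star\}$. Set
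$$\kappa=1-K,\qquad \Lambda=\frac{2G}{a},\qquad m=\ln2+d\ln\frac{4b}{a},\qquad N_0=\Big\lceil\frac{128\,mG^2}{a^2\mu^2D^4}\Big\rceil.$$

**Definition 4 (Gibbs response).** Draw $N$ scenarios from $\mathbb P_x$, with empirical violation frequency $\hat V$. Put $\tau=\sqrt{2mN}/\Lambda$. Return a random point $\hat y\in X$ with density proportional to
$$\exp\big(-\tau[f(y)+\Lambda(\hat V(y)-\varepsilon)_+]\big).$$

**Lemma 2 (Accuracy of the Gibbs response).** *Under Assumptions 1 and 3, for every $x\in X$,*
$$\mathbb E\|\hat y-\phi(x)\|^2\le D^2\sqrt{N_0/N}.$$

*Proof.* Write $\phi=\phi(x)$ and $r(y)=\operatorname{dist}(y,\mathcal X(x))$. Define
$$u=f-\psi(x)+2Gr,\qquad h=f-\psi(x)+\Lambda(V_x-\varepsilon)_+.$$
Projecting onto $\mathcal X(x)$ shows that $f\ge\psi(x)-Gr$, so $u\ge Gr\ge0$. Moreover, $u$ is $\mu$-strongly convex and $u(\phi)=0$. With Assumption 3 this gives
$$\tfrac\mu2\|y-\phi\|^2\le u(y)\le h(y)\le\tfrac{2b}{a}u(y). \tag{3}$$

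Let $\rho=a/(4b)$ and $Z(s)=\int_Xe^{-sh}$. By (3) and convexity of $u$, we have $h(\phi+\rho(y-\phi))\le h(y)/2$. Restricting the integral to $\phi+\rho(X-\phi)$ gives
$$Z(\tau)\ge\rho^dZ(\tau/2). \tag{4}$$

Let $w=\Lambda[(\hat V-\varepsilon)_+-(V_x-\varepsilon)_+]$, so that $|w|\le\Lambda|\hat V-V_x|$. Hoeffding's lemma gives $\mathbb Ee^{2\tau|w(y)|}\le2e^{\tau^2\Lambda^2/(2N)}$ for each $y$. By Cauchy–Schwarz, the same bound holds for $\mathbb Ee^{\tau(w(y')-w(y))}$.

Cauchy–Schwarz also gives $Z(\tau)^2\le\int e^{-\tau(h+w)}\int e^{-\tau(h-w)}$. Therefore
$$
\begin{aligned}
\mathbb Ee^{\tau h(\hat y)/2}
&=\mathbb E\,\frac{\int e^{-\tau h/2-\tau w}}{\int e^{-\tau(h+w)}}\\
&\le\frac1{Z(\tau)^2}\iint e^{-\tau h(y)/2-\tau h(y')}\,\mathbb Ee^{\tau(w(y')-w(y))}\,dy\,dy'\\
&\le e^{m+\tau^2\Lambda^2/(2N)},
\end{aligned}
$$
where the last step uses (4). By Jensen's inequality,
$$\mathbb Eh(\hat y)\le2m/\tau+\tau\Lambda^2/N=2\Lambda\sqrt{2m/N}.$$
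Now apply (3) and the definition of $N_0$. ∎

Used in the error recursion of [1], this response would need accuracy of order $\kappa\delta$ for order $1/\kappa$ steps, at a total cost proportional to $\kappa^{-5}$. Randomizing the accuracy saves a factor $1/\kappa$.

**Definition 5 (Multilevel iteration).** Start from any $x_1\in X$. At step $t\ge1$, let $L_t$ be the least integer with $8^{L_t}>t$. Put $\hat y_0=x_t$. For $\ell\ge1$, let $\hat y_\ell$ denote a Gibbs response at $x_t$ from $16^\ell N_0$ fresh scenarios. Draw $J\ge1$ independently with $\Pr(J=\ell)=7\cdot8^{-\ell}$, and set
$$Y_t=\mathbf 1\{J\le L_t\}\,\frac{8^J}{7}(\hat y_J-\hat y_{J-1}),\qquad x_{t+1}=\Pi\Big(x_t+\frac{Y_t}{\kappa t}\Big).$$
Only $\hat y_J$ and $\hat y_{J-1}$ are computed, and only if $J\le L_t$.

**Theorem 2 (Rate of convergence).** *Let Assumptions 1, 3 and 4 hold, and let $n_t$ be the number of scenarios used in steps $1,\dots,t$.*

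*(i) For all $t\ge1$,*
$$\mathbb E\|x_{t+1}-x^\star\|^2\le21D^2\kappa^{-2}t^{-2/3},\qquad \mathbb En_t\le30N_0t^{4/3}.$$

*(ii) Almost surely, $n_t\to\infty$ and $\|x_{t+1}-x^\star\|=O(n_t^{-1/4}\ln n_t)$.*

*(iii) For $0<\delta\le D$, a point within $\delta$ of $x^\star$ is found with probability at least $3/4$ from at most*
$$C\Big(\frac{G^2d\ln(4b/a)}{a^2\mu^2}+D^4\Big)\frac1{(1-K)^4\delta^4}$$
*scenarios, where $C$ is an absolute constant.*

*Proof.* Let $\mathbb E_t$ denote expectation given the history before step $t$. Note that $t^{1/3}<2^{L_t}\le2t^{1/3}$. Lemma 2 gives $\mathbb E_t\|\hat y_\ell-\phi(x_t)\|^2\le4^{-\ell}D^2$, and this also holds for $\ell=0$.

The expectation of $Y_t$ telescopes, so
$$\mathbb E_tY_t=\phi(x_t)-x_t+e_t,\qquad\|e_t\|\le2^{-L_t}D\le Dt^{-1/3}.$$
Since $\mathbb E_t\|\hat y_\ell-\hat y_{\ell-1}\|^2\le9\cdot4^{-\ell}D^2$,
$$\mathbb E_t\|Y_t\|^2\le\tfrac97D^2\sum_{\ell=1}^{L_t}2^\ell\le6D^2t^{1/3}.$$
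The cost of the step satisfies
$$\mathbb E_t[n_t-n_{t-1}]\le7\cdot\tfrac{17}{16}N_0\sum_{\ell=1}^{L_t}2^\ell\le30N_0t^{1/3}. \tag{5}$$

Put $R_t=\|x_t-x^\star\|^2$. Nonexpansiveness of $\Pi$ and Assumption 4 give
$$\mathbb E_tR_{t+1}\le R_t+\frac{2}{\kappa t}\big(-\kappa R_t+\|e_t\|\sqrt{R_t}\big)+\frac{6D^2}{\kappa^2t^{5/3}}.$$
Use $2\|e_t\|\sqrt{R_t}\le\kappa R_t+\|e_t\|^2/\kappa$ and multiply by $t$ to get
$$\mathbb E_t[tR_{t+1}]\le(t-1)R_t+7D^2\kappa^{-2}t^{-2/3}. \tag{6}$$
Summing (5) and (6) proves (i).

For (ii), suppose a nonnegative adapted sequence with $A_0=0$ satisfies $\mathbb E_tA_t\le A_{t-1}+ct^{p-1}$, where $p>0$. Let $w_t=t^p\ln^{4/3}(t+1)$. Then
$$A_t/w_t+\sum_{s>t}cs^{p-1}/w_s$$
is a nonnegative supermartingale, so $A_t=O(w_t)$ almost surely. Applied to (6) and (5), this gives
$$R_{t+1}=O(t^{-2/3}\ln^{4/3}t),\qquad n_t=O(t^{4/3}\ln^{4/3}t).$$
Hence $n_t^{1/4}\sqrt{R_{t+1}}=O(\ln t)$. Every step with $J=1$ draws scenarios, so $n_t\ge t/2$ eventually by the strong law. This proves (ii).

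For (iii), run $t=\lceil168^{3/2}(D/(\kappa\delta))^3\rceil$ steps, aborting if more than $240N_0t^{4/3}$ scenarios would be needed. By (i) and Markov's inequality, the unaborted run exceeds this budget with probability at most $1/8$. It has error above $\delta$ with probability at most $1/8$. ∎

## IV. A Matching Lower Bound

An algorithm may now be randomized, choose each deployment from all past observations, and observe each scenario in full.

**Theorem 3 (Lower bound).** *Let $d\ge2$, $\varepsilon\in(0,1/2]$, $K\in[0,1)$ and $0<\delta\le1/128$. There is a finite family of instances with common $X,f,g$, each with the following properties.*

- *Assumptions 1–4 hold, with $D\le11$, $\mu=1/3$, $G=17$, $a=\varepsilon/10$ and $b=\varepsilon/2$.*
- *Assumptions 1–6 of [1] hold, with $L_f=14$, $L_g=4$, $L_P=\varepsilon$ and $\sigma=\varepsilon/20$.*
- *The best response $\phi$ is a $K$-contraction.*

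*If an algorithm uses at most $n$ scenarios and, on every instance of the family, returns a point within $\delta$ of $x^\star$ with probability at least $3/4$, then*
$$n\ge\frac{d-1}{\big(128(1-K)\delta\big)^4}.$$

Here $L_f$, $L_g$ and $L_P$ are Lipschitz constants of $\nabla f$, of $g(\cdot,\xi)$ and of $x\mapsto V_x(y)$. The constant $\sigma$ is a uniform Slater margin.

The construction hides a direction in a Gaussian mean of size about $\eta^2$. This moves the best response by about $\eta$. Feedback then amplifies the displacement by a factor of order $1/\kappa$, as in the two-point argument of [6].

*Proof.* Put $p=d-1$, $\eta=128\kappa\delta\le\kappa$ and $\Delta=\eta^2/3$. The instances are indexed by the unit vectors $\theta\in\{\pm p^{-1/2}\}^p$.

*Step 1: the instances.* Let $X=\{(y',s)\in\mathbb R^p\times\mathbb R:\|y'\|\le1,\ |s|\le5\}$, and let
$$q(y)=s+\tfrac12\|y'\|^2+6\in[1,11.5],\qquad f=q^2/2.$$
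The Hessian form of $f$ at a vector $(v,t)$ is $(t+\langle y',v\rangle)^2+q\|v\|^2$. It lies between $1/3$ and $14$ times $\|v\|^2+t^2$. Also $\|\nabla f\|\le17$.

A scenario is $\xi=(i,z,\zeta,\omega,U)$, with $\|z\|\le1$ and $|U|\le19/2$. Under $\mathbb P_x^\theta$ we set $z=K^2x'$, where $x'$ is the first block of $x$. The other components are independent:

- $i$ equals $0,1,2$ with probabilities $1-2\varepsilon$, $\varepsilon/10$, $19\varepsilon/10$;
- $\zeta\sim\mathcal N(\Delta\theta,I_p)$ and $\omega\sim\mathcal N(0,\eta^2)$;
- $U$ is uniform on $[-19/2,19/2]$.

Take $\gamma=0$, write $u=y'-z$, and define
$$g(y,\xi)=\begin{cases}-1,&i=0,\\[2pt] \dfrac{\omega-\langle\zeta,u\rangle}{1+|\omega|+\|\zeta\|},&i=1,\\[8pt] \tfrac12\|u\|^2-\langle z,u\rangle-s+U,&i=2.\end{cases}$$
This function is bounded and jointly continuous. It is convex and $4$-Lipschitz in $y$. The threshold carries no mass, and $x\mapsto\mathbb P_x^\theta$ is weakly continuous.

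*Step 2: the feasible sets.* Let $F$ be the standard normal distribution function, and set
$$k(u)=F\Big(\frac{\Delta\langle\theta,u\rangle}{\sqrt{\eta^2+\|u\|^2}}\Big)-\frac12,\qquad w_z(y')=\tfrac12\|u\|^2-\langle z,u\rangle-k(u).$$
Since $\frac12\|u\|^2-\langle z,u\rangle\in[-1/2,4]$, we have $w_z\in[-1,9/2]$.

Given $i=1$, the violation probability is $\frac12-k(u)$. Given $i=2$, it is $\frac12+\frac1{19}(\frac12\|u\|^2-\langle z,u\rangle-s)$. Hence
$$V_x(y)=\varepsilon+\frac{\varepsilon}{10}\big(w_z(y')-s\big). \tag{7}$$

Let $\rho(v)=\langle\theta,v\rangle/R$ with $R=\sqrt{1+\|v\|^2}$. Then
$$\nabla\rho=\frac1R\Big(I-\frac{vv^\top}{R^2}\Big)\theta,\qquad \nabla^2\rho=-\frac{\theta v^\top+v\theta^\top+\langle\theta,v\rangle I}{R^3}+\frac{3\langle\theta,v\rangle vv^\top}{R^5}.$$
Thus $\|\nabla\rho\|\le1$ and $\|\nabla^2\rho\|\le6$. Since $k(u)=F(\Delta\rho(u/\eta))-\frac12$, with $|F'|\le0.4$ and $|F''|\le0.25$, we get
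$$\|\nabla k\|\le1,\qquad\|\nabla^2k\|\le(2.4\Delta+0.25\Delta^2)/\eta^2\le1.$$
Therefore $w_z$ is convex, $\|\nabla_{y'}w\|\le4$ and $\|\nabla_zw\|\le6$.

By (7), the set $\mathcal X(x)=\{y\in X:s\ge w_z(y')\}$ is convex. The function $V_x(y)$ is $(\varepsilon/2)$-Lipschitz in $y$ and $\varepsilon$-Lipschitz in $x$. Raising $s$ to $w_z(y')$ stays in $X$, which gives $a=\varepsilon/10$. The point $(0,5)$ has Slater margin at least $\varepsilon/20$ for every $x$.

*Step 3: the best response.* Minimizing $f$ is the same as minimizing $q$. At an optimum $s=w_z(y')$, and then
$$q=\|u\|^2-k(u)+\tfrac12\|z\|^2+6.$$
The function $\|u\|^2-k(u)$ is strongly convex on $\mathbb R^p$ and invariant under orthogonal maps fixing $\theta$. Its minimizer is therefore $\alpha\theta$, where $\alpha$ does not depend on $\theta$ or $x$. Stationarity reads
$$\alpha=\frac\eta6\,F'\Big(\frac{\Delta\alpha}{\sqrt{\eta^2+\alpha^2}}\Big)\Big(1+\frac{\alpha^2}{\eta^2}\Big)^{-3/2}.$$
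This gives $0<\alpha\le\eta/15$. The last two factors are then at least $0.39$ and $0.99$, so $\alpha\ge\eta/16$.

The minimizer is admissible, because $\|z+\alpha\theta\|\le K^2+\kappa/15\le1$. Consequently, for a constant $c$,
$$\phi(x)=\big(K^2x'+\alpha\theta,\ c-K^2\alpha\langle\theta,x'\rangle\big).$$
Its Lipschitz constant is $K^2\sqrt{1+\alpha^2}\le K^2(1+\kappa)\le K$. The first block of its fixed point is $\lambda\theta$, where
$$\lambda=\frac{\alpha}{1-K^2}\ge\frac{\eta}{32\kappa}=4\delta.$$

*Step 4: the information bound.* We use Assouad's argument. Let $\theta$ be uniform, and estimate its signs by the signs of the first block of the output. Each wrong sign contributes at least $\lambda^2/p$ to the squared error. On success, at most a fraction $1/16$ of the signs are wrong. The expected fraction of wrong signs is thus at most $1/16+1/4=5/16$.

If $\theta$ and $\tilde\theta$ differ in one coordinate, then $\mathrm{KL}(\mathbb P_x^\theta\,\|\,\mathbb P_x^{\tilde\theta})=2\Delta^2/p$ for every $x$. By the chain rule and Pinsker's inequality, the laws of the two full transcripts are within $\Delta\sqrt{n/p}$ in total variation. Each sign is therefore wrong with probability at least $\frac12(1-\Delta\sqrt{n/p})$.

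It follows that $\Delta\sqrt{n/p}\ge3/8$, so $n\ge81p/(64\eta^4)\ge p/\eta^4$. ∎

**Corollary 1 (Optimal sample complexity).** *Fix $\varepsilon\in(0,1/2]$. Consider the instances that satisfy Assumptions 1 and 3 with the constants of Theorem 3 and whose best response is a $K$-contraction. For $d\ge2$ and $\delta\le1/128$, the minimax number of scenarios for accuracy $\delta$ with probability $3/4$ is*
$$\Theta\Big(\frac{d}{(1-K)^4\delta^4}\Big).$$
*The implied constants depend only on $\varepsilon$.*

*Proof.* Combine Theorem 2(iii) with Theorem 3. ∎

For $K=0$, the hard instances have no feedback and $\phi\equiv x^\star$. So no estimator of the best response has error $O(\sqrt{d/N})$ with a constant controlled by Assumptions 1–6 of [1].

## V. Case Study: A Guardrail Under Strong Deterrence

Let $y\in X=[0,3]$ be the strength of a guardrail, with cost $f(y)=y^2$. After $x$ is deployed, an attack has strength $\xi=r(x)+U$. Here $U$ is uniform on $[0,1]$, and $r:X\to[0,2]$ is continuous and unknown. An attack succeeds if $g(y,\xi)=\xi-y>0$. Then
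$$\phi(x)=r(x)+1-\varepsilon,\qquad (V_x(y)-\varepsilon)_+=\min\{\operatorname{dist}(y,\mathcal X(x)),\,1-\varepsilon\}.$$
Assumptions 1–3 hold with $a=(1-\varepsilon)/3$ and $b=1$. Theorem 1 applies to every such $r$.

If $r\equiv0$, Assumptions 1–6 of [1] hold and $\phi$ is constant. The iteration of [1] returns the maximum of $N_t$ uniform variables. As $N_t\to\infty$ it tends to $1$ in probability, whereas $x^\star=1-\varepsilon$.

If $r$ is nonincreasing, so that stronger guardrails deter attackers, Assumption 4 holds with $K=0$ however steep $r$ is. For example, take $\varepsilon=1/2$ and let $r(x)$ be $7-4x$ clipped to $[0,2]$. The solution $x^\star=3/2$ is repelling, and even exact best responses cycle between $1/2$ and $5/2$. Both schemes of Section III converge to $x^\star$ almost surely.

## VI. Conclusions

Almost sure convergence to performative solutions requires neither a contracting best response nor consistency of the classical scenario solution. Under contraction and an error bound, the optimal number of scenarios has order $d/((1-K)\delta)^4$, with no logarithmic gap.

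Three limitations remain. Theorem 1 has no rate, and when the solutions contain a continuum it guarantees convergence only to a connected set of them. Theorem 2 uses the constants in Assumptions 3 and 4. Neither scheme is shown to run in polynomial time.
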